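# The Price of Limited Foresight

Claude

*Autonomous unpublished manuscript*

This paper determines, up to a universal constant factor, the largest long-run loss that a player can suffer in a limited forecast equilibrium of a two-player alternate-move game in pure Markov strategies. The player may use any nonincreasing summable weights on future rounds, which amounts to averaging over a random horizon. The worst-case loss has the order of the total variation of the horizon's renewal sequence, capped at one. A Fourier condition is necessary and sufficient for the loss to vanish in every fixed game, games with ties included. For log-concave horizons the worst-case loss has order min{1, mean/variance}. In that class a horizon of length $n$ guarantees approximately rational play if and only if it is blurred over many more than $\sqrt n$ rounds. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

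## 1. INTRODUCTION

Models of bounded rationality in repeated games usually contain a parameter that measures the bound, such as the size of an automaton (Neyman, 1985) or the length of recall (Lehrer, 1988). A basic question about such a model is what the bound costs the player, and whether the cost disappears as the bound is relaxed.

In Jéhiel (1995) the parameter is the length of foresight. Two players move in turn, and each maximizes his payoff over a moving window, given a forecast of the play in that window. In a limited forecast equilibrium the forecasts are right after every history. Jéhiel (1998) explains how learning can make them right, and identifies rational behavior with infinite foresight. This leaves open how well a player does once he has learned to forecast a long but finite window.

The aim of this paper is to answer that question for every way of weighting the future. We call a player's move and the reply to it a *round*, and we let him maximize the expected payoff of the next $N$ rounds. A constant $N$ is a sharp horizon, a geometric $N$ is ordinary discounting, and every nonincreasing summable discount function arises from some $N$. The player's *loss* is the long-run average payoff that he forgoes relative to an unrestricted best reply. Payoffs lie in $[0,1]$. As in Jéhiel (1998), equilibrium strategies are pure and depend on the date and the opponent's last action.

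There are three main results.

1. Let $q_k$ be the probability that the partial sums of independent copies of $N$ hit $k$. The largest loss over all games and equilibria lies between $\min\{1,\Lambda\}/56$ and $\Lambda$, where $\Lambda=\sum_k|q_k-q_{k-1}|$. The lower bound is reached by strict stationary equilibria (Proposition 1).
2. Along a sequence of horizons, equilibrium losses vanish in every fixed game if and only if the Fourier transform of $(q_k-q_{k-1})$ tends uniformly to zero. For necessity we use a cyclical strategy of the opponent, which is an equilibrium strategy when he is indifferent (Proposition 2 and Corollary 1).
3. The largest loss is at least of order $\min\{1,EN/\operatorname{Var}N\}$, and has exactly this order when $N$ is log-concave (Proposition 3 and Corollary 2).

Length of foresight thus guarantees nothing by itself. A binomial or Poisson horizon is, up to a constant factor, as bad as a sharp one, however large its mean. If the horizon is always at least two rounds, the loss can take the form of earning less than one of the player's own actions would give him for sure.

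That a sharp moving horizon can mislead is well known. It is the horizon effect of chess programs (Berliner, 1973), and Müller and Grüne (2016) show that it can persist at arbitrarily long horizons in control problems. The closest positive results are those of Schwenkel *et al.* (2024a, b), to whom the remedy of tapering the weights should be credited. They give sufficient conditions, for tapers of a fixed shape, for a single controller who replans in a stationary dissipative system. Our player instead forecasts his own later choices, as in Strotz (1955), and faces an opponent whose behavior may vary with the date.

In related work, Lattimore and Hutter (2011) prove that such consistent plans exist under general discounting, and bound the regret of a replanning agent who is nearly time consistent. Kleinberg *et al.* (2016) bound the cost of present bias in finite task graphs. Jéhiel (2001) and Jéhiel and Lilico (2010) apply limited foresight to cooperation and to smoking. The Tauberian theorems of Lehrer and Sorin (1992) and Ziliotto (2018) concern evaluations fixed at the first date, for which long averages and patient discounting are equivalent. Our results show that this equivalence fails when the evaluation moves with the player, and say what replaces it. We know of no earlier necessary and sufficient condition, or matching bounds, for general moving horizons.

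The analysis rests on one observation. Successive selves of a player disagree only about the payoff that is crossing the horizon. Inverting a renewal equation expresses that payoff in terms of the values of later selves, and these values depend little on the state. For a fixed game we combine this with Parseval's identity and with the "elder rule" for merging paths used in computational topology (Edelsbrunner and Harer, 2010).

Sections 2 and 3 give the model and define the loss. Section 4 develops the link with renewal theory, and Section 5 states the main results. Section 6 discusses applications and limits, and Section 7 closes the paper. The proofs of the numbered results are in the Appendix.

## 2. THE MODEL

Player $i=1,2$ has a finite action set $A_i$ and a payoff function $u_i:A_1\times A_2\to[0,1]$. Player 1 moves in odd periods and player 2 in even periods. The opening action is given, and each action stays in force for two periods. From period 2 on, each player receives the payoff of the two actions in force.

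A *round* of player $i$ consists of a period in which he moves, other than the opening, and the following period. His payoff $x_t$ in his round $t$ is the average of his payoffs in those two periods. A *Markov strategy* selects an action as a function of the date and the opponent's last action. It is *cyclical* if it is periodic in the date, and *stationary* if it does not depend on the date.

A *horizon* is a random variable $N$ with values in $\{1,2,\dots\}$ and finite mean $\mu$. Put $p_k=P(N=k)$ and $w_k=P(N>k)$. In round $t$ a player with horizon $N$ uses the criterion

$$E[x_t+\dots+x_{t+N-1}]=\sum_{k\ge0}w_kx_{t+k}.\tag{1}$$

He does not observe a draw of $N$. The random variable only describes the weights, which may be any nonincreasing summable sequence with $w_0=1$. If $N\le n$, he needs no forecast beyond $n$ rounds.

*Notation.* For a function $f$ on a finite set, $\operatorname{osc}f=\max f-\min f$. We write $x^+=\max\{x,0\}$. For a power series, $\|\cdot\|$ is the sum of the absolute values of its coefficients.

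## 3. THE LIMITED FORECAST EQUILIBRIUM AND ITS LOSS

DEFINITION 1. Let $\sigma=(\sigma_1,\sigma_2)$ be a pair of Markov strategies. We call $\sigma_i$ an *$N$-response* to $\sigma_j$ if, in each round of player $i$ and after each action of player $j$, it selects an action that maximizes (1), given that all later moves follow $\sigma$. The pair is an *$(N_1,N_2)$-solution* if each $\sigma_i$ is an $N_i$-response. The solution is *strict* if all the maximizers are unique.

When $N_i$ is a constant $n$, this is the concept of Jéhiel (1995, 1998) with no discounting and with forecasts of $2n-1$ moves. Solutions always exist: solve longer and longer truncations of the game backwards and take a pointwise limit along a subsequence.

DEFINITION 2. Consider a subgame that starts with a round of player $i$. His *$T$-round gain* is the largest amount by which any strategy, Markov or not, raises his total payoff in the first $T$ rounds against $\sigma_j$. His *loss* at $\sigma$ is the supremum over these subgames of $\limsup_{T\to\infty}(T\text{-round gain})/T$. The *price* $\mathcal P(N)$ of a horizon is the supremum of player 1's loss over all games, all $N_2$, and all $(N,N_2)$-solutions.

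If both losses are at most $\varepsilon$, then $\sigma$ is a subgame-perfect $\varepsilon$-equilibrium for long-run average payoffs. In a zero-sum game, a player whose loss is at most $\varepsilon$ earns at least the value minus $\varepsilon$.

## 4. FORESIGHT AND RENEWAL

### 4.1. *Two Indices of a Horizon*

Let $q_k$ be the probability that one of the successive partial sums of independent copies of $N$ equals $k$, with $q_0=0$. Put $b_k=q_k-q_{k-1}$ and

$$F(z)=\sum_{k\ge1}p_kz^k,\qquad W(z)=\sum_{k\ge0}w_kz^k,\qquad B(z)=\sum_{k\ge1}b_kz^k.$$

Since $(1-z)W=1-F$ and $\sum_kq_kz^k=F/(1-F)$, we have for $|z|<1$

$$B=\frac{(1-z)F}{1-F}=\frac FW=\frac1W-(1-z).\tag{2}$$

DEFINITION 3. The *renewal variation* and the *resonance* of $N$ are

$$\Lambda(N)=\sum_{k\ge1}|b_k|,\qquad\Gamma(N)=\max_{|z|=1}\left|\frac{F(z)}{W(z)}\right|.$$

At a zero of $W$ we have $F=1$, and the ratio is taken to be infinite.

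If $\Lambda$ is finite, (2) extends to the unit circle, so $\Gamma\le\Lambda$. If $\Gamma$ is finite, $W$ has no zero in the closed unit disc. Wiener's lemma says that a power series of finite norm with no such zero has a reciprocal of finite norm, so $\Lambda$ is then finite too. Evaluating at $z=1$, and bounding Fourier coefficients by the supremum norm, we obtain

$$1/\mu\le\Gamma\le\Lambda,\qquad|b_k|\le\Gamma\ \text{ for all }k.\tag{3}$$

### 4.2. *The Payoff That Crosses the Horizon*

Fix $\sigma$ and a player $i$ with horizon $N$. Suppose that he chooses $a_t=a$ in round $t$ and that play then follows $\sigma$. Let $a_{t+1},a_{t+2},\dots$ be his later actions and $x_{t+1},x_{t+2},\dots$ his later payoffs. Define

$$C_t(a)=\sum_{k\ge1}w_kx_{t+k},\qquad V_t(a)=\sum_{k\ge1}w_{k-1}x_{t+k},$$

$$R_t(a)=V_t(a)-C_t(a)=\sum_{k\ge1}p_kx_{t+k}.$$

Thus $C_t$ is the continuation as he values it now, and $V_t$ is the same continuation as he will value it one round later. The difference $R_t$ is the expected payoff of the first round that he does not count.

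LEMMA 1. *Let $\sigma_i$ be an $N$-response to $\sigma_j$.*

(i) *For all $t$, $\operatorname{osc}V_t\le1$.*

(ii) *The $T$-round gain is at most $1+\sum_t\operatorname{osc}R_t$, the sum being over the $T$ rounds concerned.*

(iii) *If $\Lambda<\infty$, or if the payoffs vanish from some round on, then*

$$R_t(a_t)=\sum_{k\ge1}b_kV_{t+k-1}(a_{t+k-1}).\tag{4}$$

*This identity requires neither optimality nor the normalization of payoffs.*

The definition of $R_t$ alone gives only $\operatorname{osc}R_t\le1$, however long the horizon. The useful bounds come from combining (4) with part (i).

## 5. THE PRICE OF A HORIZON

We make no attempt to optimize numerical constants.

### 5.1. *The Worst Case over All Games*

Call an action *safe* if its payoff does not depend on the opponent's action.

PROPOSITION 1. *Let $N$ be any horizon.*

(i) *In every game, an $N$-response to a Markov strategy has $T$-round gain at most $1+\Lambda(N)T$, for every $T$.*

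(ii) *There are a game and a stationary profile, which is a strict $(N,N_2)$-solution for every $N_2$, at which player 1 loses at least $\min\{1,\Lambda(N)\}/56$. If $N\ge2$ surely, his long-run payoff is at least that far below the payoff of a safe action.*

*In particular,*

$$\tfrac1{56}\min\{1,\Lambda(N)\}\le\mathcal P(N)\le\min\{1,\Lambda(N)\}.$$

Part (i) does not depend on the number of actions, or on the opponent's payoffs and foresight. In part (ii) the profile is defined by finitely many strict inequalities, so for given horizons it remains a solution in an open set of games.

### 5.2. *A Fixed Game*

The game in Proposition 1(ii) grows with the horizon. One may instead fix the game first and then let the horizon vary. The relevant index is then the resonance.

PROPOSITION 2. (i) *If $\Gamma(N)<\infty$, an $N$-response of player $i$ to a Markov strategy loses at most $(|A_i|-1)\Gamma(N)$.*

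(ii) *For every $\gamma\in(0,1]$ there is a finite game with $|A_1|=3$ and the following property. For every $N$ with $\Gamma(N)\ge\gamma$, player 2 has a cyclical strategy against which $N$-responses exist and every one of them loses at least $\gamma/2000$. If only horizons with $N\ge2$ surely are considered, the game can be chosen so that this loss is a shortfall from the payoff of a safe action.*

COROLLARY 1. *Let $(N^\nu)$ be a sequence of horizons. The supremum of the players' losses over $(N^\nu,N^\nu)$-solutions tends to zero*

(a) *in every fixed game if and only if $\Gamma(N^\nu)\to0$;*

(b) *uniformly over games if and only if $\Lambda(N^\nu)\to0$.*

The idea behind Proposition 2(ii) is as follows. A wave of payoffs $\operatorname{Re}z^t$ enters the criterion multiplied by $W(z)$, and it crosses the horizon multiplied by $F(z)$. If $|F/W|$ is not small, the opponent can maintain such a wave off the path of play. He connects the good action to the wave in exactly those rounds in which a crest lies just out of sight. The player then undervalues that action, although all his forecasts are correct. Part (i) says that, with a fixed number of actions, no other device is more damaging by more than a constant factor.

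### 5.3. *Mean over Variance*

Write $\tau^2=\operatorname{Var}N$, and read $\mu/0$ as $\infty$. A horizon is *log-concave* if its support is an interval of integers and $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$. Translates of uniform, binomial, Poisson and geometric variables are examples.

PROPOSITION 3. *Every horizon of finite variance satisfies $\Gamma\ge\frac1{40}\min\{1,\mu/\tau^2\}$. Every log-concave horizon satisfies $\Lambda\le96\,\mu/\tau^2$.*

COROLLARY 2. *For log-concave horizons,*

$$\frac1{2240}\min\Big\{1,\frac\mu{\tau^2}\Big\}\le\mathcal P(N)\le96\min\Big\{1,\frac\mu{\tau^2}\Big\},$$

*and each condition in Corollary 1 is equivalent to $\tau^2/\mu\to\infty$. Moreover, there is a single game in which every horizon with $\tau^2\le\mu$, log-concave or not, loses at least a fixed positive amount against some cyclical strategy.*

Suppose for instance that a player gives full weight to $n$ rounds and lets the weight fall linearly over the next $h\ge1$. The price has order $\min\{1,(n+h)/h^2\}$. As $n\to\infty$ it vanishes if and only if $h/\sqrt n\to\infty$.

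The square root arises because a wave of period $\mu$ cancels exactly in a window of length $\mu$. Blurring the end of the window by $\tau$ leaves a residue of order $\tau^2/\mu$. This residue must be large compared with one round's payoff if the wave is to be noticed.

### 5.4. *An Example*

We describe the game of Proposition 1(ii) for a sharp horizon of $n\ge2$ rounds, before payoffs are rescaled to $[0,1]$. Both players have actions $1,\dots,n+2$. Player 2 wants to copy player 1's last action, and does so. Player 1 moves along the chain $1\to2\to\dots\to n+2$ and then alternates between $n+1$ and $n+2$.

These moves pay player 1 nothing, except that the move out of $n-1$ costs 1 and the move out of $n$ refunds 1. He can always choose action 1, which is safe and pays $1/2$. Any other move pays $-2$.

Following the chain has criterion value at least 0, because a window that starts on the chain and contains the cost also contains the refund. Choosing action 1 has value $-1/2$. The player correctly expects to start down the chain in the next round, so the cost falls in the last round that he counts and the refund falls outside. Other moves have value at most $-1$. He therefore earns 0 in the long run, although $1/2$ is available in every round.

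If the diagonal entries of $u_1$ are lowered slightly, copying becomes the unique myopic reply of an opponent with payoff $-u_1$. Thus for every $n\ge2$ there is a zero-sum game in which a myopic opponent holds the far-sighted player well below his pure maxmin payoff.

## 6. DISCUSSION

### 6.1. *On the Choice of Weights*

Consider a player who cares about his long-run average but can forecast only $n$ rounds. By (3) and Proposition 1, any weights have a price of at least $1/(56n)$. Linearly declining weights attain the order $1/n$, by Corollary 2. Equal weights have a price of order one.

Truncated discounting, the criterion of Jéhiel (1998) applied here round by round, lies in between. If $w_k=\delta^k$ for $k<n$ and $w_k=0$ afterwards, with $\delta<1$ and $n\ge2$, then (2) gives

$$B(z)=(1-\delta)z+\frac{(1-\delta z)\delta^nz^n}{1-\delta^nz^n}.$$

Hence $\max\{1-\delta,\delta^n\}\le\Gamma\le\Lambda\le1-\delta+2\delta^n/(1-\delta^n)$. The price has order $1-\delta+\delta^n$, and the best $\delta$ achieves the order $(\log n)/n$. A perfectly patient player with limited foresight therefore has a reason to discount, and to do so non-exponentially.

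Suppose next that the weights are positive and log-convex, as under quasi-hyperbolic or summable hyperbolic discounting. Kaluza's (1928) theorem states that all coefficients of $1/W$ after the constant one are then nonpositive. So $b_1=1-w_1$ and $b_k\le0$ for $k\ge2$. Since $q_k\ge0$, we get $1-w_1\le\Gamma\le\Lambda\le2(1-w_1)$. In this class the first discount factor alone determines the order of the price.

### 6.2. *On the Difference between the Two Indices*

The two conditions of Corollary 1 are not equivalent. For $n$ a power of two there are signs $\epsilon_0,\dots,\epsilon_{n-1}$ with $|\sum_k\epsilon_kz^k|\le\sqrt{2n}$ on the unit circle (Rudin, 1959). Let $N$ be uniform on the $n$ points $2n+2k+(1+\epsilon_k)/2$. Since $q_k=p_k$ for $k<4n$, we have $\Lambda(N)\ge1$.

Let $W_0$ and $B_0$ belong to the uniform law on $\{2n,\dots,4n-1\}$. On the circle $|W-W_0|\le(2n)^{-1/2}$. Also $B_0=O(1/n)$ by Proposition 3, so $1/W_0=1-z+B_0$ is bounded. Then (2) gives $\Gamma(N)=O(n^{-1/2})$. These horizons become harmless in each fixed game, but their price does not tend to zero.

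### 6.3. *On Learning*

Our results concern profiles at which forecasts are correct, so they do not depend on how the forecasts were learned. Proposition 2(ii) covers every $N$-response. Against that opponent, no selection among correct forecasting rules can remove the loss.

The guarantee of Proposition 1(i) also tolerates imperfect learning. Suppose that the player's Markov strategy only comes within $\varepsilon$ of maximizing (1) at each decision. In the proof of Lemma 1, the bound on $\operatorname{osc}V_t$ becomes $1+\varepsilon$, and each round adds a slack of $\varepsilon$. The loss is then at most $(1+\varepsilon)\Lambda+\varepsilon$.

### 6.4. *On Mixed Strategies and Stochastic Games*

In a finite stochastic game with any number of players, fix mixed Markov strategies for all players but one. He then faces a finite Markov decision process whose payoffs and transitions may depend on the date. Call his mixed Markov strategy an $N$-response if every action that it uses maximizes the expectation of (1), given his later play.

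PROPOSITION 4. *Suppose that payoffs lie in $[0,1]$. Suppose also that, from every date and state, the player can reach any given state exactly $\ell$ rounds later with probability at least $\rho>0$. Then the expected $T$-round gain at an $N$-response is at most $(2\ell/\rho)(1+\Lambda T)$.*

### 6.5. *On the Scope of the Lower Bounds*

Proposition 1(ii) exhibits one bad strict solution. It does not say that all solutions of that game are bad, or that a particular learning process selects this one. In Corollary 1(a), necessity is proved with an indifferent opponent. We do not know whether $\Gamma\to0$ remains necessary if one considers only the solutions of a fixed game with generic payoffs.

## 7. CONCLUSION

For horizons measured in rounds and pure Markov strategies, we have determined the order of the worst-case cost of limited foresight for every horizon, and the exact conditions under which it vanishes. Correct forecasts over a long window are not enough. For log-concave horizons, the variance must be large relative to the mean. A natural next step is a learning model in which players revise their weights as well as their forecasts, to see whether experience leads them to blur their horizons.

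## APPENDIX

*Proof of Lemma 1.* Since $\sigma_j$ is Markov, player $i$'s payoff in round $t+1$ is a function $g_{t+1}(a,a')\in[0,1]$ of his actions in rounds $t$ and $t+1$. Definition 1 gives

$$V_t(a)=\max_{a'}\,[g_{t+1}(a,a')+C_{t+1}(a')],\tag{5}$$

and $\sigma_i$ attains the maximum. Only $g_{t+1}$ depends on $a$, which proves (i).

For (ii), number the rounds of the subgame from 1, and let $v$ be the maximum of the criterion in its first round. Take any actions $a_1,\dots,a_T$. The first payoff is at most $v-C_1(a_1)$. By (5), the payoff in round $t\ge2$ is at most $V_{t-1}(a_{t-1})-C_t(a_t)$. The total is therefore at most

$$v+\sum_{t=1}^TR_t(a_t)-V_T(a_T),$$

with equality for the actions chosen by $\sigma_i$. Subtract the two totals and use (i).

For (iii), the identity $F=BW$ says that $p_l=\sum_{k=1}^lb_kw_{l-k}$. Hence

$$R_t(a_t)=\sum_{k\ge1}b_k\sum_{l\ge0}w_lx_{t+k+l}=\sum_{k\ge1}b_kV_{t+k-1}(a_{t+k-1}).$$

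Under either hypothesis the double sum converges absolutely. Q.E.D.

*Proof of Proposition 1.* (i) We may assume $\Lambda<\infty$. Apply (4) to two actions in the same round and subtract. Lemma 1(i) gives $\operatorname{osc}R_t\le\Lambda$, and Lemma 1(ii) completes the argument.

(ii) Put $\Lambda_0=\min\{1,\Lambda\}$, and let $K$ be the least integer with $\sum_{k\le K}|b_k|\ge\Lambda_0/2$. Then $\sum_{k<K}|b_k|<1/2$. Since $|b_K|\le1$ and $\sum_{k\le K}b_k=q_K\ge0$, the number $\lambda=\sum_{k\le K}b_k^+$ lies in $[\Lambda_0/4,3/2]$.

For $k\ge1$ let $D_k=1$ if $k\le K$ and $b_k>0$, and let $D_k=0$ otherwise. Put

$$y_k=D_k-D_{k+1}+\sum_{l\ge1}b_lD_{k+l}.$$

Only indices $l<K$ contribute to the sum, so $|y_k|\le3/2$. Also $y_k=0$ for $k>K$. The identity $W(1-z+B)=1$ gives

$$\sum_{l\ge0}w_ly_{k+l}=D_k.\tag{6}$$

Let $A_1=A_2=\{1,\dots,K+2\}$. Define $\phi(k)=k+1$ for $k\le K+1$ and $\phi(K+2)=K+1$. Let $u_2(a,k)=\mathbf 1\{a=k\}$ and

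$$u_1(a,k)=\begin{cases}\lambda/2-2D_1\mathbf 1\{k\ne1\}&\text{if }a=1,\\2y_k+2&\text{if }a=\phi(k),\\-2&\text{otherwise.}\end{cases}$$

Consider the profile in which player 1 answers $k$ with $\phi(k)$ and player 2 answers $a$ with $a$.

Since $\phi$ has no fixed point, player 2 gets $1/2$ in the current round if he copies and 0 if he does not. He gets $1/2$ in every later round in both cases. Copying is thus strictly optimal under every horizon.

Player 1, facing $k$, gets the round payoff $y_k$ from $\phi(k)$. He gets $\lambda/2-D_1\mathbf 1\{k\ne1\}$ from action 1, and $-2$ from any other action. By (6) and (4),

$$V(a)=D_a,\qquad R(a)=\sum_{l\ge1}b_lD_{a+l-1}.$$

Thus $R(1)=\lambda$ and $|R(a)|\le1/2$ for $a\ge2$. It follows that $C(1)=D_1-\lambda$ and $C(a)\le3/2$ for $a\ge2$. Facing $k$, his criterion is therefore

- $D_k$ for the action $\phi(k)$;
- $D_1\mathbf 1\{k=1\}-\lambda/2<D_k$ for action 1;
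- at most $-1/2<D_k$ for any other action.

The profile is a strict solution. Player 1's long-run payoff is 0, whereas always choosing action 1 yields $\lambda/2\ge\Lambda_0/8$. His payoffs lie in $[-2,5]$, so after rescaling his loss is at least $\Lambda_0/56$. If $N\ge2$ surely, then $b_1=p_1=0$, so $D_1=0$ and action 1 is safe. Q.E.D.

*Proof of Proposition 2(i).* Let $m=|A_i|$, and number the rounds of a subgame from 1. Since $\Gamma$ is finite, so is $\Lambda$. For $t\le T$, let $\tilde R_t$ be the sum (4) restricted to the terms with $t+k-1\le T$. By Lemma 1(i),

$$\sum_{t=1}^T\operatorname{osc}(R_t-\tilde R_t)\le\sum_{t=1}^T\ \sum_{k>T-t+1}|b_k|=o(T).$$

By Lemma 1(ii) it is enough to prove that $\sum_{t\le T}\operatorname{osc}\tilde R_t\le(m-1)\Gamma T$.

In round 1 place tokens numbered $1,\dots,m$ on the $m$ actions. From each round to the next, move every token to the action that follows its own under $\sigma$. When several tokens arrive at the same action, keep the one with the lowest number, remove the others, and call the survivor their *parent*. Then place fresh tokens, with new and higher numbers, on the vacant actions. After round $T$, make token 1 the parent of all other remaining tokens.

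Let $I_e$ be the interval of rounds in which token $e$ occupies an action. Token 1 is present throughout. Any other token has a parent with a lower number, which is present throughout $I_e$. Hence in each round the parent links form a tree spanning the $m$ actions, and

$$\sum_{e\ne1}|I_e|=(m-1)T.$$

Fix $e\ne1$. For $t\in I_e$, let $\Delta_t$ be $V_t$ at the position of $e$ minus $V_t$ at the position of its parent. Put $\Delta_t=0$ for all other integers $t$. Then $|\Delta_t|\le1$.

Take $t\in I_e$. The plays that start from these two positions follow the two tokens until the end of $I_e$, and coincide in any remaining rounds up to $T$. The difference between the two values of $\tilde R_t$ is therefore

$$Y^e_t=\sum_{k\ge1}b_k\Delta_{t+k-1}.$$

Parseval's identity gives $\sum_{t\in I_e}|Y^e_t|^2\le\Gamma^2\sum_t\Delta_t^2\le\Gamma^2|I_e|$. By the Cauchy–Schwarz inequality, $\sum_{t\in I_e}|Y^e_t|\le\Gamma|I_e|$.

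The oscillation of a function on a tree is at most the sum of its absolute differences along the edges. Hence

$$\sum_{t\le T}\operatorname{osc}\tilde R_t\le\sum_{e\ne1}\sum_{t\in I_e}|Y^e_t|\le(m-1)\Gamma T.\qquad\text{Q.E.D.}$$

*Proof of Proposition 2(ii).* Put $\eta=1/\lceil100/\gamma\rceil$ and $\zeta=\eta/4$. Let $A_1=\{s,1,2\}$. Let $A_2$ be the set of all maps $c:A_1\to[-12,36]\cap\zeta\mathbb Z$, and put $u_1(a,c)=c(a)$. This game depends only on $\gamma$, and $u_2$ plays no role. Fix $N$ with $\Gamma(N)\ge\gamma$.

*Step 1: a wave.* Choose $z$ with $|z|=1$ and $|F(z)|\ge\gamma|W(z)|$. Put $\omega=\max\{1,|W(z)|\}$. Then $|F(z)|/\omega\ge\gamma/4$. This is immediate if $|W(z)|\ge1/4$, and otherwise $|F(z)|\ge1-2|W(z)|>1/2$.

For an integer $K$ and a complex number $\alpha$ of modulus $1/\omega$, define

$$d_t=(1-t/K)^+\operatorname{Re}(\alpha z^t),\qquad v_t=\sum_{k\ge1}w_{k-1}d_{t+k},\qquad r_t=\sum_{k\ge1}p_kd_{t+k}.$$

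For $0\le t\le K$, the numbers $v_t$ and $r_t$ differ respectively from

$$(1-t/K)\operatorname{Re}\big(\alpha z^{t+1}W(z)\big)\quad\text{and}\quad(1-t/K)\operatorname{Re}\big(\alpha z^tF(z)\big)$$

by at most $\sum_kw_{k-1}\min\{1,k/K\}$, which tends to zero as $K\to\infty$.

Averaged over the argument of $\alpha$, the positive part of the second expression is $(1-t/K)|F(z)|/(\pi\omega)$. The sum of these averages over $1\le t<K$ is at least $(K-1)\gamma/(8\pi)$. Since $8\pi<26$, we can fix $K\ge20$ and $\alpha$ such that

$$|d_t|\le1,\quad|r_t|\le1,\quad|v_t|\le2\quad(0\le t\le K),\qquad\sum_{t=1}^{K-1}r_t^+\ge\frac{\gamma K}{26}.\tag{7}$$

*Step 2: prescribed play.* Divide player 1's rounds into blocks, and number the rounds of each block $0,\dots,K$. Call actions 1 and 2 respectively $f$ (flat) and $o$ (oscillating) in even-numbered rounds, and exchange the names in odd-numbered rounds.

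In round 0 the prescribed action is $s$. In round $t\ge1$ it is $f$ after $f$, and $o$ after $o$. After $s$ it is $o$ if $t\ge2$ and $r_{t-1}>0$, and $f$ otherwise. No prescribed move within a block repeats an action.

Let $\xi=2$ if $p_1>0$, and $\xi=-2$ if $p_1=0$. Give the prescribed moves of round $t\ge1$ the *auxiliary* payoffs

$$f\to f:\ 0,\qquad o\to o:\ d_t,\qquad s\to f:\ \xi,\qquad s\to o:\ \xi+d_t-v_{t-1}.$$

They are at most 5 in absolute value. Compute $V_t,C_t,R_t$ from the auxiliary payoffs, counting nothing after round $K$. All three vanish for $t=K$. For $0\le t<K$,

$$V_t(f)=0,\quad V_t(o)=v_t,\quad V_t(s)=\xi,$$

$$C_t(f)=0,\quad|C_t(o)|\le3,\quad|R_t(s)|\le5,\quad|C_t(s)|\le7.$$

Moreover $R_t(s)$ equals $r_t+p_1(\xi-v_t)$ if $s$ is followed by $o$, and $p_1\xi$ if it is followed by $f$. By the choice of $\xi$,

$$R_t(s)\ge r_t^+\qquad(1\le t<K).\tag{8}$$

*Step 3: payoffs and incentives.* For $1\le t\le K$ put $e_t=\xi-C_t(s)-\eta$. Then $e_t=R_t(s)-\eta$ for $t<K$, and $e_K=\xi-\eta$. In particular $|e_t|\le6$. Define the payoff $G_t(a,a')$ of moving from $a$ to $a'$ in round $t\ge1$ to be

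- the auxiliary payoff minus $e_t$, for a prescribed move;
- $0$, for the move from $s$ to $s$;
- $-\xi-2$, for a move from 1 or 2 to $s$;
- $-12$, for any other move.

In round 0 let action $a'$ pay $\kappa(a')$, where $\kappa(s)=0$ and $\kappa(1)=\kappa(2)=-12$. Step 5 will produce these payoffs, after rounding, in such a way that play after a block does not depend on play within it.

Suppose that prescribed play is followed in the rounds of the block after round $t\ge1$, and that the previous action was $a$. Up to a term that does not depend on $a'$, the criterion for $a'$ is $G_t(a,a')+e_t+C_t(a')$. This quantity is

- $V_{t-1}(a)\ge-2$, for the prescribed move;
- $\xi-\eta=V_{t-1}(s)-\eta$, for the move from $s$ to $s$;
- $-2-\eta$, for a move from 1 or 2 to $s$;
- at most $-12+6+3=-3$, for any other move.

In round 0 the corresponding quantity $\kappa(a')+C_0(a')$ is at least $-7$ for $s$ and at most $-9$ otherwise. So the prescribed action is always better than every other by at least $\eta$.

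Prescribed play in a block is $s,f,\dots,f$. By (7) and (8) its total payoff is

$$\xi-\sum_{t=1}^Ke_t=K\eta-\sum_{t=1}^{K-1}R_t(s)\le-\frac{\gamma K}{36}.$$

*Step 4: rounding.* Along each of the two chains $f\to f\to\cdots$ and $o\to o\to\cdots$, round the cumulative sums of the payoffs $G_t$ down to $\zeta\mathbb Z$. Replace the payoffs by the successive differences of the rounded sums. This changes any sum of consecutive payoffs on a chain by less than $\zeta$. Also round down the payoff of each prescribed move out of $s$. All other payoffs are integers and already lie in $\zeta\mathbb Z$. We keep the notation $G_t$ for the rounded payoffs.

Within the block, each stream compared in Step 3 contains at most one prescribed move out of $s$ and one segment of a chain. The criterion is an average of partial sums of the stream, so it changes by less than $2\zeta=\eta/2$. The prescribed actions therefore remain strictly optimal. The total payoff of a block is now at most $-\gamma K/36+\eta/2\le-\gamma(K+1)/40$.

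*Step 5: the opponent.* Player 2 answers the opening action, and every action in round $K$ of a block, with $\kappa$. For $1\le t\le K$ he answers action $a$ in round $t-1$ with

$$c_{t,a}(a')=2G_t(a,a')-\kappa(a').$$

Prescribed moves have $|G_t|\le11+\zeta$, so all these maps belong to $A_2$. Since $G_t(a,a)=\kappa(a)$, we have $c_{t,a}(a)=\kappa(a)$. Thus action $a'$ always earns $\kappa(a')$ in the second period of a round. The round payoff is then $G_t(a,a')$ for $t\ge1$ and $\kappa(a')$ for $t=0$, as required.

The reply in round $K$ is constant, so under any Markov strategy later blocks do not depend on earlier play. By backward induction within a block, every $N$-response makes the prescribed moves. Conversely, these moves form an $N$-response once a maximizer is chosen after each action that player 2 does not use at the date concerned.

An $N$-response thus earns at most $-\gamma/40$ per round, while always playing $s$ earns 0. Payoffs lie in an interval of length 48, so the rescaled loss exceeds $\gamma/2000$. If $p_1=0$, every map used satisfies $c(s)=0$. Restricting $A_2$ to the maps with $c(s)=0$ then makes $s$ safe. Q.E.D.

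*Proof of Corollary 1.* Part (b) follows from Proposition 1, and sufficiency in (a) from Proposition 2(i). Suppose that $\Gamma(N^\nu)\ge\gamma$ along a subsequence, for some $\gamma\in(0,1]$. Take the game of Proposition 2(ii) with $u_2$ constant. Every Markov strategy of player 2 is then an $N^\nu$-response. So along the subsequence this one game has solutions with loss at least $\gamma/2000$. Q.E.D.

*Proof of Proposition 3.* We begin with the lower bound. If $\mu<2$, (3) gives $\Gamma>1/2$. Otherwise put $\theta=2\pi/\mu\le\pi$. If $\theta\tau>1$, then $\Gamma\ge1/\mu>\mu/(4\pi^2\tau^2)$. If $\theta\tau\le1$, then

$$|1-F(e^{i\theta})|=|1-Ee^{i\theta(N-\mu)}|\le\theta^2\tau^2/2\le1/2.$$

Since $|1-e^{i\theta}|\ge2\theta/\pi$, this gives

$$\Gamma\ge\frac{(1/2)(2\theta/\pi)}{\theta^2\tau^2/2}=\frac\mu{\pi^2\tau^2}.$$

As $4\pi^2<40$, the lower bound holds in all cases.

For the upper bound we may assume $\tau>0$. We use two facts about log-concave laws on the integers (Bobkov *et al.*, 2022, Corollary 4.3 and Theorem 1.1). They are closed under convolution, and the largest atom of such a law is at most the reciprocal of its standard deviation. These laws are unimodal, so the total variation of their probabilities is twice the largest atom. Hence

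$$\|(1-z)F^j\|\le\frac2{\tau\sqrt j}\qquad(j\ge1).\tag{9}$$

We also have $w_k\ge(1-k/\tau)^+$, and summing over $k$ gives $\mu\ge\tau/2$.

We now split the renewal series, in the spirit of Stone (1966). Let $J=\lceil100\mu^2/\tau^2\rceil$, so that $10\mu/\tau\le\sqrt J\le11\mu/\tau$. Put $H=F^J(1-W/\mu)$. By (2), $B=\sum_{j=1}^J(1-z)F^j+F^JB$ and $WB=F$. Therefore

$$(1-H)B=\sum_{j=1}^J(1-z)F^j+\frac{F^{J+1}}\mu.\tag{10}$$

We have $1-W/\mu=\sum_k(w_k/\mu)(1-z^k)$, and $\|(1-z^k)F^J\|\le k\|(1-z)F^J\|$. Also $\sum_kkw_k=E[N(N-1)]/2\le5\mu^2/2$. By (9),

$$\|H\|\le\frac{5\mu}2\cdot\frac2{\tau\sqrt J}\le\frac12.$$

Thus $1/(1-H)=\sum_{l\ge0}H^l$ has norm at most 2. The right side of (10) has norm at most

$$\frac{4\sqrt J}\tau+\frac1\mu\le\frac{44\mu}{\tau^2}+\frac{4\mu}{\tau^2}.$$

Hence $\Lambda=\|B\|\le96\mu/\tau^2$. Q.E.D.

*Proof of Corollary 2.* The bounds and the equivalence follow from Propositions 1 and 3 and from $\Gamma\le\Lambda$. The last assertion is Proposition 2(ii) with $\gamma=1/40$. Q.E.D.

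*Proof of Proposition 4.* Define $V_t,C_t,R_t$ as in Section 4.2, now as expectations given the state at the end of round $t$. Let $M=\sup_t\operatorname{osc}V_t$, which is at most $\mu$. Relations (4) and (5) hold with expectations. So $\operatorname{osc}R_t\le\Lambda M$, and the argument for Lemma 1(ii) bounds the expected gain by $M(1+\Lambda T)$.

It remains to bound $M$. Payoffs and $R_{t+1}$ lie in $[0,1]$. By (5), $V_t\ge EV_{t+1}-1$ under every action, and $V_t\le EV_{t+1}+1$ under the response. The second inequality gives $\max V_t\le\max V_{t+\ell}+\ell$. Applying the first along a strategy that aims at a maximizer of $V_{t+\ell}$ gives

$$\min V_t\ge\max V_{t+\ell}-(1-\rho)M-\ell.$$

Hence $M\le2\ell+(1-\rho)M$, that is, $M\le2\ell/\rho$. Q.E.D.
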